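\documentclass[aps,prx,twocolumn,longbibliography,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Fine-tuning a polynomial-time quench cannot improve the scaling exponent\\ of a quantum enhanced Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In quantum-enhanced Markov chain Monte Carlo, moves are proposed by measuring a driven system of $N$ spins. The spectral gap can depend exponentially on the drive, which suggests that the drive must be fine-tuned. We prove that a random quench comes within a polynomial factor of the best quench of polynomially bounded duration and strength, for every instance and temperature. This holds even if the competitor is optimized separately for each configuration. For time-dependent schedules with $m$ derivatives and dimensionless Sobolev norm $\Lambda$, an explicit random schedule loses at most a factor $\exp[O(\Lambda^{1/(m+1)})]$. For extensive Hamiltonians, tuning therefore cannot improve the scaling exponent among bounded schedules with bounded derivatives and duration $N^{1-\epsilon}$, or among sufficiently smooth slow ramps of polynomial duration. For extensive $p$-local models, including the Sherrington-Kirkpatrick and 3-spin glasses, collective dephasing alone matches every transverse-field schedule of bounded mean-square strength and duration $o(\sqrt N)$ that scales at least as well as uniform proposals. These results follow from a bound on individual transition probabilities. We show that the power $1/(m+1)$ in this bound is optimal for general drives, and that the bound must become exponentially large at durations linear in $N$. The strict infinite-time limit is not covered.
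\end{abstract}

\maketitle

\section{Introduction}

Many computations in statistical physics, inference and optimization reduce to drawing samples from a Boltzmann distribution,
\begin{equation}
\pi(x)=\frac{1}{\mathcal Z}e^{-\beta H_c(x)},
\end{equation}
where $H_c$ is a classical energy function of $N$ spins $x_i=\pm1$ and $\beta$ is the inverse temperature. Markov chains are the standard tool. In glassy systems their spectral gap closes as $\delta\sim2^{-kN}$, and methods are compared through the scaling exponent $k$.

Quantum walks can halve this exponent, but they need long coherent computations~\cite{szegedy,somma}. The quantum-enhanced Markov chain Monte Carlo (MCMC) algorithm of Layden \emph{et al.}~\cite{layden} uses the quantum device only to propose a move, by a quench in a transverse field. On small spin glasses it reduced $k$ by a factor of three to four. The same proposal has since been placed inside a quantum walk~\cite{incudini}.

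Orfi and Sels showed that no such gain is possible on an unstructured problem~\cite{orfi1}. They then bounded the long-time gap by an inverse participation ratio~\cite{orfi2}, and found that the best scaling occurs at an intermediate field which depends on the model and is hard to locate. Several studies have tuned the proposal numerically, through variational circuits~\cite{nakano}, grid searches and optimized schedules~\cite{christmann}, and adiabatic ramps~\cite{hsieh}. Reference~\cite{christmann} observed on small systems that random parameters are competitive with tuned ones. It also stressed what is at stake: a method that needs delicate tuning for each instance would be impractical. To our knowledge, no bound on the benefit of tuning has been proved.

In this work we prove such bounds. We construct random drives that know only an upper bound on the energy scale of the instance. Each one proposes every move with at least $1/M$ times the probability that any tuned drive in a given family does. For sudden quenches of polynomial duration and strength, $M$ is polynomial (Theorem~\ref{thm:finite}). For the infinite-dimensional family of schedules with $m$ derivatives and norm $\Lambda$, we have $\ln M=O(\Lambda^{1/(m+1)})$ (Theorem~\ref{thm:smooth}), and this order is optimal for general drives. For extensive local Hamiltonians, white noise in the transverse field gives $\ln M=O(\tau\sqrt N)$ against all fields of bounded mean-square strength and duration $\tau\geq1$, up to an exponentially small additive error (Theorem~\ref{thm:noise}).

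Dominating a whole family by one mixture is the idea behind universal coding~\cite{shtarkov}, the pinching inequality~\cite{hayashi} and the postselection technique~\cite{ckr}. For finitely many pulses with integer spectra, pinching already gives a bound like Theorem~\ref{thm:finite}. The balance between a Gaussian shift and a small-ball probability is borrowed from Bayesian statistics~\cite{vdv}, where it bounds the chance of landing \emph{near} a target function. Nearness does not control exponentially small transition probabilities. The step added here uses analyticity to turn it into an exact multiplicative inequality.

\section{Algorithm Overview}

A step of the chain prepares the current configuration $|x\rangle$, applies a unitary, and measures in the computational basis to obtain a candidate $y$. We allow a general driven evolution. Fix Hermitian operators $G_1,\dots,G_d$ of norm at most one. A \emph{schedule} is a list $u=(u_1,\dots,u_d)$ of real integrable functions on $[0,1]$, and it generates
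\begin{equation}
U_u=\mathcal T\exp\Big(-i\int_0^1\sum_a u_a(s)G_a\,ds\Big).
\end{equation}
The proposal probability is $Q_u(y|x)=|\langle y|U_u|x\rangle|^2$. We write $\|u\|_1=\sum_a\int_0^1|u_a|\,ds$.

The main example is
\begin{equation}\label{eq:H}
H(t)=\alpha(t)H_c+h(t)X,\qquad X=\sum_{i=1}^N\sigma_i^x .
\end{equation}
Let $J$ be any number with $\|H_c\|\le JN$. The Hamiltonian is called extensive if $J$ can be taken independent of $N$. With $G_1=H_c/(JN)$ and $G_2=X/N$, evolution for a time $\tau$ corresponds to
\begin{equation}\label{eq:rescale}
u_1(s)=JN\tau\,\alpha(s\tau),\qquad u_2(s)=N\tau\,h(s\tau).
\end{equation}

If a schedule $v$ is drawn afresh at each step from a fixed distribution, the proposal is $\bar Q=\E\,Q_v$. When the $G_a$ are real symmetric, transposing $U_v$ reverses $v$ in time. A distribution that is invariant under time reversal therefore gives a symmetric $\bar Q$, and the candidate can be accepted with the Metropolis probability $\min\{1,\pi(y)/\pi(x)\}$. We call this an \emph{untuned chain} and denote its gap by $\bar\delta$. All statements about gaps assume real symmetric $G_a$.

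The competitor is given much more freedom. A \emph{tuned chain} over a family $\mathcal F$ of schedules picks $u\in\mathcal F$ by any rule, possibly random, that may depend on $H_c$, on $\beta$ and on the current configuration. It may use any acceptance rule that makes the chain reversible with respect to $\pi$. The cost of finding these rules is ignored. Let $\delta_{\rm opt}$ be the supremum of the gap over all tuned chains.

For a reversible transition matrix $P$, the gap is~\cite{levin}
\begin{equation}\label{eq:gap}
\delta=1-\lambda_2=\min_f\frac{\sum_{x,y}\pi(x)P(x,y)[f(x)-f(y)]^2}{2\,{\rm Var}_\pi f},
\end{equation}
where $\lambda_2$ is the second largest eigenvalue. The absolute gap, which also accounts for negative eigenvalues, is at most $\delta$. It equals $\delta/2$ for the chain that idles half of the time, so the distinction costs at most a factor of two below.

\section{Comparison Analysis}

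Equation~\eqref{eq:gap} shows that a bound on proposal probabilities gives a bound on gaps. This is the usual comparison argument~\cite{peskun,levin}.

\begin{lemma}\label{lem:compare}
Let $\bar Q$ be symmetric, and suppose that
\begin{equation}\label{eq:dom}
Q_u(y|x)\le M\,[\bar Q(y|x)+\eta]
\end{equation}
for all $u\in\mathcal F$ and all $x,y$. Then, at every temperature,
\begin{equation}
\delta_{\rm opt}\le M\,(\bar\delta+2^{N+1}\eta).
\end{equation}
\end{lemma}

\begin{proof}
Let $P$ be a tuned chain and $x\ne y$. Both $P(x,y)$ and $P(y,x)$ are at most $M[\bar Q(y|x)+\eta]$. Reversibility gives
\[
\pi(x)P(x,y)\le M[\bar Q(y|x)+\eta]\min\{\pi(x),\pi(y)\}.
\]
Insert this in Eq.~\eqref{eq:gap}, with $f$ the mean-zero minimizer for the untuned chain. The $\bar Q$ term gives $M\bar\delta$. For the $\eta$ term, bound $\min\{\pi(x),\pi(y)\}[f(x)-f(y)]^2$ by $2\pi(x)f(x)^2+2\pi(y)f(y)^2$ and sum.
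\end{proof}

It may seem that Eq.~\eqref{eq:dom} follows from continuity, since a random schedule sometimes falls close to the tuned one. However, a schedule error $\epsilon$ can change an amplitude by an additive amount of order $\epsilon$, while the amplitudes that cross a bottleneck are exponentially small. Continuity would require exponential precision, which a random guess achieves with exponentially small probability.

We use instead that amplitudes are entire functions of the schedule. Throughout, $\varphi$ is an independent random angle with density
\begin{equation}\label{eq:phi}
\frac2\pi\cos^2\varphi,\qquad|\varphi|<\frac\pi2 .
\end{equation}
Its role is to rescale the drive by $\sec\varphi\ge1$, a factor with mean $4/\pi$. The next lemma is an explicit inequality of Logvinenko-Sereda type~\cite{havin}. It bounds a band-limited function at the origin by its values outside $(-1,1)$.

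\begin{lemma}\label{lem:sec}
If $F$ is entire and $|F(z)|\le Ce^{r|{\rm Im}\,z|}$ for some constant $C$, then
\begin{equation}
|F(0)|^2\le e^{2r}\,\E\big[|F(\sec\varphi)|^2+|F(-\sec\varphi)|^2\big].
\end{equation}
\end{lemma}

\begin{proof}
The even part $F_e(z)=[F(z)+F(-z)]/2$ is an entire function of $z^2$, so $F_e(\sqrt{1+\zeta^2})$ is entire in $\zeta$. If $z^2=1+\zeta^2$, then
\[
2({\rm Im}\,z)^2=|z^2|-{\rm Re}\,z^2\le|\zeta^2|-{\rm Re}\,\zeta^2=2({\rm Im}\,\zeta)^2 .
\]
It follows that
\[
\Phi(\zeta)=\frac{2i\,e^{ir\zeta}}{\zeta+i}\,F_e\big(\sqrt{1+\zeta^2}\big)
\]
is bounded and analytic on the closed upper half-plane, with $\Phi(i)=e^{-r}F(0)$. The Poisson formula at $i$ reads
\[
\Phi(i)=\frac1\pi\int_{-\pi/2}^{\pi/2}\Phi(\tan\varphi)\,d\varphi .
\]
Here $|\Phi(\tan\varphi)|=2\cos\varphi\,|F_e(\sec\varphi)|$. The Cauchy-Schwarz inequality gives $|\Phi(i)|^2\le2\,\E|F_e(\sec\varphi)|^2$. Finally, $2|F_e(z)|^2\le|F(z)|^2+|F(-z)|^2$.
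\end{proof}

We apply this along random lines through the tuned schedule. Let $g_j$ be independent standard Gaussians, let $c$ be a real sequence with $\rho^2=\sum_jc_j^2<\infty$, and write $c\cdot g=\sum_jc_jg_j$. Two standard facts are needed. The Cameron-Martin formula~\cite{bogachev} states that
\begin{equation}\label{eq:CM}
\E\,\Psi(g)=\E\big[\Psi(g+c)\,e^{-c\cdot g-\rho^2/2}\big]
\end{equation}
for measurable $\Psi\ge0$. The Khatri-\v Sid\'ak inequality~\cite{lishao} states that a symmetric convex event and a slab $\{|c\cdot g|\le b\}$ are nonnegatively correlated.

\begin{lemma}\label{lem:main}
Suppose that $\xi=\sum_jg_je_j$ converges almost surely in a real separable Banach space, and let $u=\sum_jc_je_j$ with $\rho^2=\sum_jc_j^2<\infty$. Let $f$ be a continuous complex function on the space. Assume that for each $w$, the map $z\mapsto f(u+zw)$ extends to an entire function bounded by $C_w\,e^{\|w\|\,|{\rm Im}\,z|}$. Then for every $r>0$,
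\begin{equation}\label{eq:main}
|f(u)|^2\le\frac{5\,e^{\rho^2+2r}}{\Prob(\|\xi\|\le r)}\;\E\,|f(\xi\sec\varphi)|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $S$ be the event that $\|\xi\|\le r$ and $|c\cdot g|\le\rho$. By the Khatri-\v Sid\'ak inequality, $\Prob(S)\ge0.68\,\Prob(\|\xi\|\le r)$. For fixed $z\ge1$, apply Eq.~\eqref{eq:CM} with the shift $c/z$:
\begin{align*}
\E|f(z\xi)|^2&=\E\big[|f(u+z\xi)|^2e^{-c\cdot g/z-\rho^2/(2z^2)}\big]\\
&\ge e^{-\rho-\rho^2/2}\,\E\big[\mathbf 1_S\,|f(u+z\xi)|^2\big].
\end{align*}
The event $S$ and the law of $g$ are invariant under $g\to-g$. We may therefore replace $|f(u+z\xi)|^2$ in the last line by its average with $|f(u-z\xi)|^2$.

Now set $z=\sec\varphi$ and average over $\varphi$. On $S$, Lemma~\ref{lem:sec} applies to $F(z)=f(u+z\xi)$, which gives
\[
\E|f(\xi\sec\varphi)|^2\ge\tfrac12\,e^{-\rho-\rho^2/2-2r}\,\Prob(S)\,|f(u)|^2 .
\]
The claim follows from $\rho\le(1+\rho^2)/2$ and $2\sqrt e/0.68<5$.
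\end{proof}

Every amplitude $f(u)=\langle\chi|U_u|\psi\rangle$ between unit vectors satisfies the hypothesis with the norm $\|\cdot\|_1$. The Dyson series shows that $f(u+zw)$ is entire. Only the anti-Hermitian part of the generator changes the norm of a state, so
\begin{equation}
\|U_{u+zw}\|\le e^{\|w\|_1|{\rm Im}\,z|}.
\end{equation}
Lemma~\ref{lem:main} thus gives Eq.~\eqref{eq:dom} with $\eta=0$, for the random schedule $v=\xi\sec\varphi$.

The vectors $\chi$ and $\psi$ may include a reference system. Hence the map $\E[U_v\cdot U_v^\dagger]-M^{-1}U_u\cdot U_u^\dagger$ is completely positive. In other words, the averaged channel can be written as a mixture that performs the tuned evolution \emph{exactly} with probability $1/M$, although the random schedule equals the tuned one with probability zero.

\section{Performance}

It remains to choose the Gaussian $\xi$. It must be broad enough to make $\rho$ small, yet likely enough to fall in a small ball. Whenever Eq.~\eqref{eq:dom} holds with $\eta=0$ and $\ln M=o(N)$, the untuned chain has a scaling exponent at least as good as that of every tuned chain.

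\subsection{Sudden Quenches}

We begin with protocols described by finitely many parameters.

\begin{theorem}\label{thm:finite}
Let $e_1,\dots,e_D$ be schedules with $\|e_j\|_1\le\Lambda_j$, where $\Lambda_j\ge1$. Let $\mathcal F$ consist of all $\sum_jc_je_j$ with $|c_j|\le1$, and draw $v=\sec\varphi\sum_jg_je_j$. Then Eq.~\eqref{eq:dom} holds with $\eta=0$ and
\begin{equation}
M=5\prod_{j=1}^D(23\Lambda_j).
\end{equation}
If the law of $v$ is invariant under time reversal, then $\delta_{\rm opt}\le M\bar\delta$ for every $H_c$ and $\beta$.
\end{theorem}

\begin{proof}
By concavity, $\Prob(|g_j|\le b)\ge2b/3$ for $b\le1$. So with probability at least $\prod_j(3\Lambda_j)^{-1}$, every $|g_j|\le1/(2\Lambda_j)$, and then $\|\xi\|_1\le D/2$. Apply Lemma~\ref{lem:main} with $r=D/2$ and $\rho^2\le D$, and use $3e^2<23$. The statement about gaps is Lemma~\ref{lem:compare}.
\end{proof}

For the quench $U=e^{-i(H_c+hX)t}$, take the constant schedules $e_1=(JN\tau,0)$ and $e_2=(0,h_0N\tau)$, with $JN\tau\ge1$ and $h_0N\tau\ge1$. The family contains every quench with $t\le\tau$ and $|h|t\le h_0\tau$. The untuned chain draws
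\begin{equation}\label{eq:quench}
t=\tau|g_1|\sec\varphi,\qquad h=h_0\,g_2/g_1 .
\end{equation}
The sign of $t$ has been dropped because it does not affect $Q$. The mean duration is below $1.02\,\tau$, and
\begin{equation}\label{eq:quenchgap}
\bar\delta\ \ge\ \frac{\delta_{\rm opt}}{2645\,Jh_0\,(N\tau)^2}.
\end{equation}
Thus tuning cannot improve the scaling exponent as long as $J$, $h_0$ and $\tau$ are $e^{o(N)}$. This includes time-averaged proposals at a tuned field, for any subexponential averaging window.

There is no conflict with the upper bounds of Ref.~\cite{orfi2}. Those show that one poorly chosen field can be exponentially costly. Equation~\eqref{eq:quenchgap} shows that drawing poor fields most of the time is only polynomially costly.

The same chain is never much worse than the usual classical baselines. If $h_0\tau\ge\pi/2$, the family contains the pure rotations, which flip each spin independently with any chosen probability $q$. For $x$ and $y$ at Hamming distance $\ell$, the choice $q=\ell/N$ proposes $y$ with probability at least $[(N+1)\binom N\ell]^{-1}$. A proposal that depends only on Hamming distance gives at most $\binom N\ell^{-1}$. By the proof of Lemma~\ref{lem:compare}, its gap is at most $(N+1)M\bar\delta$. This covers the local and uniform strategies.

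Other finite families are treated in the same way. A quench dressed with symmetric ramps of fixed shape~\cite{hsieh} has $D=4$: the ramp time, the plateau time, and their products with the field. Its overhead is again polynomial for polynomial times and strengths. Time-symmetric alternating circuits~\cite{nakano} with polynomially bounded $\Lambda_j$ have $\ln M=O(D\log N)$.

\subsection{Smooth Schedules}

When the shape of the schedule is also free, there are infinitely many parameters and Theorem~\ref{thm:finite} gives no bound. Lemma~\ref{lem:main} still applies. Let $L_0,L_1,\dots$ be the Legendre polynomials, orthonormal on $[0,1]$.

\begin{theorem}\label{thm:smooth}
Fix an integer $m\ge1$ and $\Lambda>0$. Let $\mathcal F$ consist of the schedules with $m$ square-integrable derivatives and
\begin{equation}\label{eq:sobolev}
\|u_a\|_2+\|u_a^{(m)}\|_2\le\Lambda,\qquad a=1,\dots,d.
\end{equation}
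Put $K=\lceil m\Lambda^{1/(m+1)}\rceil$ and draw
\begin{equation}\label{eq:series}
v_a(s)=K^{m+1/2}\sec\varphi\sum_{j\ge0}\frac{g_{aj}}{(1+j)^m}L_j(s).
\end{equation}
Then Eq.~\eqref{eq:dom} holds with $\eta=0$ and
\begin{equation}
M=5\,e^{(m+6)dK}.
\end{equation}
Moreover, $\delta_{\rm opt}\le M\bar\delta$ for every $H_c$ and $\beta$, and $\E\|v\|_1\le2dK^{m+1/2}$.
\end{theorem}

The proof is given in Appendix~\ref{app:smooth}. For fixed $m$ and $d$, the last bound shows that the random drive has polynomial mean length whenever $\Lambda$ is polynomial. Appendix~\ref{app:optimal} shows that for general $G_a$ no proposal can improve on the order $\ln M\sim\Lambda^{1/(m+1)}$.

Consider Eq.~\eqref{eq:H} with extensive $H_c$ and duration at most $\tau$, where $\tau\ge1$. Suppose that $\alpha$ and $h$ are $O(1)$ and that their $m$th derivatives are $O(W^m)$, so that $W$ measures the bandwidth. Equation~\eqref{eq:rescale} gives $\Lambda=O(N\tau(1+W\tau)^m)$. There are two natural regimes:
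\begin{equation}\label{eq:regimes}
\ln M=\begin{cases}O\big((N\tau)^{1/(m+1)}\big),&W=O(1/\tau),\\[2pt] O\big(\tau N^{1/(m+1)}\big),&W=O(1).\end{cases}
\end{equation}
The first line describes slow ramps of arbitrary shape. For $\tau=N^b$ it is $o(N)$ as soon as $m>b$. Two derivatives therefore suffice at the linear time scales suggested by the numerics of Refs.~\cite{christmann,hsieh}. The second line describes schedules that vary on the microscopic time scale. It is $o(N)$ for $\tau=N^{1-\epsilon}$ once $m\ge1/\epsilon$.

In Eq.~\eqref{eq:series} the coefficient of $H_c$ changes sign, which is natural on a gate-based device. If only $h(t)$ is tuned and $\alpha=1$, one can keep just the $j=0$ term of $v_1$, and the proof is unchanged. The untuned proposal is then evolution under $H_c+h(t)X$ with a random field and a random duration.

\subsection{Ising Chain}

The restriction to sublinear times in the second line of Eq.~\eqref{eq:regimes} is necessary. To see this, take the open chain
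\begin{equation}
H_c=-\sum_{i=1}^{N-1}\sigma_i^z\sigma_{i+1}^z .
\end{equation}
Following Raussendorf's idea~\cite{raussendorf}, we use the ends of the chain to write information with global pulses. Let $V=e^{-i\pi H_c/4}e^{-i\pi X/4}$ and $B=e^{-i\pi H_c/2}\propto\sigma_1^z\sigma_N^z$.

Conjugating $\sigma_1^x\cdots\sigma_j^x\sigma_{j+1}^z$ by the $X$ pulse changes its last factor to $\pm\sigma^y_{j+1}$. The result anticommutes with only one term of $H_c$, namely $\sigma^z_{j+1}\sigma^z_{j+2}$. By induction,
\begin{equation}
V^j\sigma_1^zV^{-j}=\pm\,\sigma_1^x\cdots\sigma_j^x\sigma_{j+1}^z,\qquad j<N,
\end{equation}
and likewise from the other end. For $j\le n=\lfloor N/2\rfloor$, the operator $V^jBV^{-j}$ thus flips the first $j$ and the last $j$ spins, up to a phase. For $c\in\{0,1\}^n$, set
\begin{equation}
U_c=VB^{c_1}\cdots VB^{c_n}V^{-n}=\prod_{j=1}^nV^jB^{c_j}V^{-j}.
\end{equation}
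These $2^n$ protocols send any $|x\rangle$ to $2^n$ different basis states with certainty.

Each protocol has at most $5n$ pulses of bounded area. Every pulse can be a smooth bump of unit length, so the duration is at most $5N/2$ and $W=O(1)$. Any single proposal gives one of the $2^n$ outcomes probability at most $2^{-n}$. Therefore Eq.~\eqref{eq:dom} with $\eta=0$ requires
\begin{equation}
M\ge2^{\lfloor N/2\rfloor}.
\end{equation}

At fixed bandwidth, the threshold for subexponential domination is thus $\tau=N^{1-o(1)}$. This is the time needed for the control signal to carry of order $N$ bits, in line with the information-counting view of quantum control~\cite{lloyd}. The example concerns transition probabilities. It does not say that tuning improves the gap of the Ising chain.

\subsection{Spin Glasses}

Suppose now that each term of $H_c$ involves at most $p$ spins. This includes the Sherrington-Kirkpatrick and 3-spin models, with or without bounded longitudinal fields. Their interaction energies are Gaussian with variance $O(N)$, so a union bound shows that they are extensive with probability exponentially close to one.

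Locality lets us drop both the smoothness assumption and the coherent field. The proposal evolves $|x\rangle\langle x|$ for a time $\tau$ under
\begin{equation}\label{eq:lindblad}
\dot\varrho=-i[H_c,\varrho]-\frac\gamma2[X,[X,\varrho]]
\end{equation}
and then measures. This is the average effect of a uniform transverse field that is white noise with zero mean.

\begin{theorem}\label{thm:noise}
Let $H_c$ be $p$-local with $\|H_c\|\le JN$. Let $\mathcal F$ consist of all evolutions under $H_c+h(t)X$ of duration at most $\tau$ with $\int h^2dt\le h_0^2\tau$. Define
\begin{equation}
n=\lceil N(1+e^2J\tau)\rceil,\quad R=\sqrt{(N+2pn)h_0\tau},
\end{equation}
and draw $\gamma=(h_0^2\tau/R)\sec^2\varphi$ in Eq.~\eqref{eq:lindblad} at each step. The resulting proposal is symmetric, and at every temperature
\begin{equation}\label{eq:noisegap}
\delta_{\rm opt}\le22\,e^{5R}\,\big(\bar\delta+2\cdot3^{-N}\big).
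\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:noise}. For fixed $p$, $J$ and $h_0$, and $\tau\ge1$, we have $R=O(\tau\sqrt N)$. The typical noise rate is of order $N^{-1/2}$. The additive term does not affect the exponent if the tuned chain scales at least as well as the uniform proposal, whose gap is at least $2^{-N}$.

Under these conditions, any such exponent reached on these spin glasses by shaping the transverse field over a time $o(\sqrt N)$ is also reached by collective dephasing. It matters that all spins see the same noise. With independent noise on each spin, a diagonal state would stay diagonal, and the proposal would reduce to classical independent spin flips.

\section{Conclusion}

We have bounded what can be gained by tuning the proposal of a quantum-enhanced Markov chain. For quenches of polynomial duration and strength the gain is at most polynomial, for every instance and temperature. For extensive Hamiltonians it is subexponential for sufficiently smooth slow ramps of polynomial duration, and for bounded schedules with bounded derivatives and duration $N^{1-\epsilon}$. Within these families, the difficulty of locating the best drive is no obstacle to attaining the best scaling exponent.

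The bounds also give a way to study that exponent. To bound the untuned gap from below, one may choose a different protocol for every pair of configurations. To bound all tuned chains from above, it is enough to find a bottleneck of one untuned chain.

Three limitations should be kept in mind. The results compare quantum proposals with each other and do not establish an advantage over classical algorithms. The overheads can be large at the system sizes now accessible, where tuning may well be worthwhile. Finally, the bounds grow with the evolution time, so they leave open the strict long-time limit of Ref.~\cite{orfi2}, where exponentially narrow resonances can contribute.

\onecolumngrid
\appendix

\section{Smooth Schedule Bound}\label{app:smooth}

We prove Theorem~\ref{thm:smooth}. Let $\hat u_{aj}$ be the Legendre coefficients of $u_a$. The orthogonality relation for associated Legendre functions gives
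\begin{equation}
\sum_{j\ge m}\frac{(j+m)!}{(j-m)!}\,\hat u_{aj}^2=\int_0^1[s(1-s)]^m\,|u_a^{(m)}(s)|^2\,ds\le4^{-m}\|u_a^{(m)}\|_2^2 .
\end{equation}
For $j\ge m$ we have $j-m+1\ge(1+j)/(m+1)$, so $(j+m)!/(j-m)!\ge(1+j)^{2m}/(m+1)^m$. For $j<m$ we have $(1+j)^{2m}\le m^{2m}$. Therefore
\begin{equation}
\sum_{j\ge0}(1+j)^{2m}\hat u_{aj}^2\le m^{2m}\big(\|u_a\|_2^2+\|u_a^{(m)}\|_2^2\big)\le m^{2m}\Lambda^2\le K^{2m+2}.
\end{equation}
Let $e_{aj}$ be the schedule whose $a$th component is $K^{m+1/2}(1+j)^{-m}L_j$ and whose other components vanish. The series $\xi=\sum g_{aj}e_{aj}$ converges almost surely in $L^2$, and hence in $L^1$. By the last display, every $u\in\mathcal F$ equals $\sum c_{aj}e_{aj}$ with $\rho^2\le dK$.

To bound the small-ball probability, consider for each $a$ the event
\begin{equation}
|g_{aj}|\le\Big(\frac{1+j}{K}\Big)^m\ \text{ for all }j<K,\qquad\sum_{j\ge K}\frac{g_{aj}^2}{(1+j)^{2m}}\le2K^{1-2m}.
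\end{equation}
The last sum has mean at most $K^{1-2m}$, so its condition holds with probability at least $1/2$ by Markov's inequality. By independence, the event has probability at least
\begin{equation}
\frac12\Big(\frac23\Big)^K\Big(\frac{K!}{K^K}\Big)^m\ge3^{-K}e^{-mK}.
\end{equation}
On this event, $\|\xi_a\|_2^2\le K^{2m+1}\cdot3K^{1-2m}=3K^2$. The $d$ events are independent, so
\begin{equation}
\Prob\big(\|\xi\|_1\le\sqrt3\,dK\big)\ge e^{-(m+\ln3)dK}.
\end{equation}
Lemma~\ref{lem:main} with $r=\sqrt3\,dK$ gives the stated $M$, because $1+2\sqrt3+\ln3<6$.

Since $L_j(1-s)=(-1)^jL_j(s)$, the law of $v$ is invariant under time reversal, and Lemma~\ref{lem:compare} applies. Finally,
\begin{equation}
\E\|v\|_1\le\frac4\pi\,dK^{m+1/2}\Big(\sum_{j\ge0}(1+j)^{-2}\Big)^{1/2}\le2dK^{m+1/2}.
\end{equation}

\section{Collective Dephasing Bound}\label{app:noise}

We prove Theorem~\ref{thm:noise}. A protocol shorter than $\tau$ can be extended with $h=0$, which changes only the phases of the final amplitudes. Let $\theta(t)=\int_0^th(t')\,dt'$. In the frame rotating with the field,
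\begin{equation}\label{eq:frame}
U_\theta=e^{-i\theta(\tau)X}\,\mathcal T\exp\Big(-i\int_0^\tau A(\theta(t))\,dt\Big),\qquad A(\theta)=e^{i\theta X}H_ce^{-i\theta X}.
\end{equation}
This expression is defined for every continuous path with $\theta(0)=0$. It is the limit of the ordered products $\prod_je^{-i\Delta\theta_jX}e^{-iH_c\Delta t}$ as the time step goes to zero.

Take $\theta=\sqrt\gamma\,\omega$, where $\omega$ is a standard Brownian motion. The increments $\Delta\theta_j$ are independent Gaussians, so averaging the products gives the Trotter formula for Eq.~\eqref{eq:lindblad}. Transposing $U_\theta$ reverses the order of the increments, which preserves their law. The proposal is therefore symmetric.

Fix $x$ and $y$, and let $f(\theta)=\langle y|U_\theta|x\rangle$. Let $f_n(\theta)$ be the same amplitude with the Dyson series in Eq.~\eqref{eq:frame} truncated after order $n$. For real $\theta$ we have $\|A(\theta)\|\le JN$. Since $n\ge e^2JN\tau$,
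\begin{equation}\label{eq:tail}
|f(\theta)-f_n(\theta)|\le\sum_{j>n}\frac{(JN\tau)^j}{j!}\le\sum_{j>n}e^{-j}\le e^{-n}.
\end{equation}

Each rotated $\sigma_i^z$ contains only the harmonics $e^{\pm2i\theta}$. By locality, $A(\theta)=\sum_{|l|\le p}e^{2il\theta}A_l$ for fixed operators $A_l$. The spectrum of $X$ lies in $[-N,N]$. Consequently, for any continuous path $w$, the function $z\mapsto f_n(\theta+zw)$ is an integral of $e^{i\nu z}$ against a finite complex measure supported on
\begin{equation}
|\nu|\le\Omega\sup_t|w(t)|,\qquad\Omega=N+2pn .
\end{equation}
So $f_n$ satisfies the hypothesis of Lemma~\ref{lem:main} on the space of continuous paths starting at zero, with norm $\|w\|=\Omega\sup_t|w(t)|$.

Set $\gamma_0=h_0^2\tau/R$ and $\xi=\sqrt{\gamma_0}\,\omega$. The L\'evy construction writes $\xi=\sum_jg_je_j$, where $e_j/\sqrt{\gamma_0}$ are the integrated orthonormal Haar functions on $[0,\tau]$. For a tuned protocol, Parseval's identity gives
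\begin{equation}
\rho^2=\gamma_0^{-1}\int_0^\tau h^2\,dt\le R .
\end{equation}
For $b>0$, stop the martingale $e^{\pi^2t/(8b^2)}\cos[\pi\omega(t)/(2b)]$ when $|\omega|$ first reaches $b$. This shows that $\Prob(\sup_{t\le\tau}|\omega|\le b)\ge e^{-\pi^2\tau/(8b^2)}$. Taking $b=R/(\Omega\sqrt{\gamma_0})$ and using $R^2=\Omega h_0\tau$, we find
\begin{equation}
\Prob(\|\xi\|\le R)\ge e^{-\pi^2R/8}.
\end{equation}
Since $3+\pi^2/8<5$, Lemma~\ref{lem:main} with $r=R$ yields $|f_n(\theta)|^2\le5e^{5R}\,\E|f_n(\xi\sec\varphi)|^2$. Applying Eq.~\eqref{eq:tail} on both sides,
\begin{equation}
|f(\theta)|^2\le2e^{-2n}+10e^{5R}\big[2\bar Q(y|x)+2e^{-2n}\big]\le22e^{5R}\big[\bar Q(y|x)+e^{-2n}\big].
\end{equation}
Lemma~\ref{lem:compare} now gives Eq.~\eqref{eq:noisegap}, because $n\ge N$ and $2e^{-2}<1/3$.

\section{Optimality of the Overhead}\label{app:optimal}

If the schedules in $\mathcal F$ can send one basis state to each of $L$ basis states with certainty, then Eq.~\eqref{eq:dom} with $\eta=0$ forces $M\ge L$, whatever the proposal $\bar Q$. We use this to show that Theorems~\ref{thm:finite} and~\ref{thm:smooth} have the right dependence on the size of the schedules. As for the Ising chain, these are statements about Eq.~\eqref{eq:dom}, here for general Hermitian $G_a$.

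For Theorem~\ref{thm:finite}, assume $\Lambda_j\ge2\pi$ and take $D$ registers of dimensions $n_j=\lfloor\Lambda_j/2\pi\rfloor$. Let $G_j$ act on register $j$ with eigenvalues $l/n_j$, $0\le l<n_j$, in the Fourier basis. Then $e^{-2\pi iG_j}$ is a cyclic shift of that register. Constant schedules with $|u_j|\le\Lambda_j$ reach every basis state, so
\begin{equation}
M\ge\prod_{j=1}^D\lfloor\Lambda_j/2\pi\rfloor .
\end{equation}

For Theorem~\ref{thm:smooth}, take $n$ qubits. Choose $G_1$ of norm at most one such that $e^{-i\pi G_1}$ permutes the qubits cyclically, and let $G_2=\sigma_1^x$. Fix a smooth function $w$ with integral one and support in $(0,1/2)$. For $c\in\{0,1\}^n$, define
\begin{equation}
u_1(s)=\pi n\sum_{j=0}^{n-1}w\big(ns-j-\tfrac12\big),\qquad u_2(s)=\frac{\pi n}{2}\sum_{j=0}^{n-1}c_j\,w(ns-j).
\end{equation}
This schedule alternates an optional flip of the first qubit with a cyclic permutation, so the choices of $c$ reach all $2^n$ basis states. The bumps have disjoint supports, so the left side of Eq.~\eqref{eq:sobolev} is at most $C_mn^{m+1}$, where $C_m$ depends only on $m$ and $w$. Taking $n=\lfloor(\Lambda/C_m)^{1/(m+1)}\rfloor$ gives
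\begin{equation}
\log_2M\ge\big\lfloor(\Lambda/C_m)^{1/(m+1)}\big\rfloor .
\end{equation}
For fixed $m$ and $d\ge2$, the smallest overhead valid for all $G_a$ therefore satisfies $\ln M=\Theta(\Lambda^{1/(m+1)})$ as $\Lambda\to\infty$.

\end{document}
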